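# Rotation Equivariance of Local Arbitrary-scale Super-Resolution: The Optimal Order, up to One, for All but Twelve Cyclic Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Fu, Xu and Meng built arbitrary-scale image super-resolution (ASISR) networks whose equivariance error under $t$ equally spaced rotations is $O(\delta)$, where $\delta$ is the mesh size. We determine how far this order can be raised on point samples of smooth images. We allow any network that distinguishes black from white and computes each output value from a $p\times p$ pixel block at distance $O(\delta)$ from the query point. It may be nonlinear and may use absolute position. For $t\notin\{1,2,4\}$, put $n=\operatorname{lcm}(t,4)/2$ and
$$\omega=\left\lfloor (p-1)\frac{\sqrt n}{\sqrt n-1}\right\rfloor .$$
Except for twelve values of $t$, every such network has worst-case error at least a constant times $\delta^{\omega+1}$, and a linear network has error $O(\delta^{\omega})$. The upper bound holds everywhere if blocks may be displaced by boundedly many pixels, and outside a set of arbitrarily small area if the nearest block must be used. For the twelve exceptions we prove weaker two-sided bounds. The main ingredient is Nagata's inequality for a special family of point configurations determined by the rotated pixel grids.

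**Index Terms.** Arbitrary-scale super-resolution, rotation equivariance, lower bounds, Nagata's inequality.

## 1 Introduction

An ASISR network turns a pixel array into a function that can be queried at any point of the plane [2]. Its output can therefore be rotated by any angle, although the input grid has only quarter-turn symmetry. Xie et al. [1] designed such networks for the group of rotations by multiples of $2\pi/t$. They proved exact equivariance for $t=2,4$, an error bound $C\delta$ for other $t$, and a bound $C\delta+\hat Ct^{-1}$ for arbitrary angles.

These results leave open what a better design could achieve. On smooth images, Lagrange interpolation from $p\times p$ pixels has equivariance error $O(\delta^p)$, simply because it is that accurate. But equivariance only asks that the outputs computed from differently rotated grids agree with each other. They may all make the same reconstruction error, so the order may exceed $p$.

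The continuous query coordinate of ASISR makes this question tractable. As the query moves, the rotated grids around it slide against one another, and the optimal order is governed by their typical offsets. Our contributions, for $t\notin\{1,2,4\}$, are as follows.

(1) We prove a lower bound for all networks that read a nearby $p\times p$ block and distinguish black from white. It holds at most query points, however many bounded derivatives the images have (Theorem 1).

(2) We construct linear networks whose order on smooth images is within one of this bound, for all but twelve values of $t$. They either use displaced blocks or exclude a set of small area (Theorem 2). Any order above $p$ requires giving up shift equivariance (Proposition 1).

(3) We prove the algebraic statement behind both bounds (Theorem 3). The offsets obey the integer relations among roots of unity, so the recent proof of Nagata's conjecture for very general points does not apply directly.

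Sec. 2 reviews earlier work, Sec. 3 states the results, and Sec. 4 gives examples. All proofs are in the appendices.

## 2 Related Work

### 2.1 Equivariance Error Analysis

Group convolutions are exactly equivariant under quarter turns [3]. For other rotations, PDO-eConvs have error $O(\delta^2)$ per layer [4]. Bounds for whole networks appear in [5] and [1], with recent extensions in [6], [7]. These are upper bounds of fixed low order. We know of no published result that determines the optimal order over all local networks.

In numerical analysis, isotropy of stencils about a fixed center is studied in [8]. The Strang–Fix conditions [9] limit the order of linear shift-invariant approximation. Proposition 1, included for comparison, is a simple nonlinear counterpart of that limit.

### 2.2 Plane Curves with Multiple Points

Powers of linear forms are dual to curves with prescribed multiple points [10]. Nagata conjectured that a curve of degree $d$ with multiplicity $\mu$ at $n\ge10$ very general points has $d>\mu\sqrt n$, and proved this for square $n$ [11]. OpenAI proved the conjecture in 2026 [12]; see [13], [14], [15].

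Our proof of Theorem 3 follows the method of OpenAI's companion work on Seshadri constants, as presented by Ito [14]. That method varies a weight at the node of a cubic, an idea from [16], and then compresses the resulting polygon of exponents. Our final zero count is the one in [15, Prop. 2.4].

What we add is a way to keep every degeneration inside the family allowed by the pixel grids. We replace the cubic by a curve of degree coprime to $n$ and control the residues of all exponents that occur. This matters when $n$ has odd prime factors. When $n\ge16$ is a power of two, Theorem 3 should also follow from [13, Sec. 5].

## 3 Optimal Equivariance Order for ASISR

### 3.1 Preliminary Knowledge

**Images.** Let $\mathcal R_s$ be the set of smooth $r:\mathbb R^2\to\mathbb R$ with $\|\nabla^kr\|\le2$ everywhere for $0\le k\le s$. A network receives the samples of $r$ on $\delta\mathbb Z^2$, and $\Phi(r)(x)$ denotes its output at $x$. Let $S$ be the group of rotations about the origin by multiples of $2\pi/t$, and put $\pi_Ar=r\circ A^{-1}$.

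**Local networks.** A *block* consists of the pixels in $p$ consecutive rows and $p$ consecutive columns. A family of maps $\Phi$, one for each $\delta$, is a *$p$-local network* if there is a constant $K$ such that, for all $x$ and $\delta$:

- $\Phi(r)(x)$ depends on $r$ only through one block, which is chosen independently of $r$ and lies within $K\delta$ of $x$;
- the constant images $0$ and $1$ satisfy $|\Phi(1)(x)-\Phi(0)(x)|\ge1/2$.

No continuity or weight sharing is assumed, and $p$ is the receptive field of the whole network. Convolutional and fixed-window encoders satisfy the first condition, while global attention does not. The second condition excludes constant networks.

**Equivariance error.** We use the pointwise error of [1], in the worst case over images:
$$\mathcal E(x)=\sup_{r\in\mathcal R_s}\ \max_{A\in S}\ |\Phi(\pi_Ar)(Ax)-\Phi(r)(x)|.$$

**Orders.** From now on $t\notin\{1,2,4\}$, so $n=\operatorname{lcm}(t,4)/2$ is even and at least $4$. Put $\alpha=\sqrt n$, except in the cases of Table 1, and put $\beta=n/\alpha$. For an integer $1\le a\le p$, define
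$$\omega_+=p+\left\lfloor\frac{p-1}{\alpha-1}\right\rfloor,\qquad \omega_-(a)=p-1+\left\lfloor\frac{p-a}{\beta-1}\right\rfloor .$$
Outside Table 1, we have $\omega_-(1)=\omega$ and $\omega_+=\omega+1$.

*Table 1. The twelve exceptional groups. Limits are taken as $p\to\infty$.*

| $t$ | $n$ | $\alpha$ | $\lim\omega_-(1)/p$ | $\lim\omega_+/p$ |
|---|---|---|---|---|
| 3, 6, 12 | 6 | 2 | 3/2 | 2 |
| 16 | 8 | 48/17 | 17/11 | 48/31 |
| 24 | 12 | 10/3 | 18/13 | 10/7 |
| 9, 18, 36 | 18 | 54/13 | 13/10 | 54/41 |
| 48 | 24 | 24/5 | 5/4 | 24/19 |
| 15, 30, 60 | 30 | 60/11 | 11/9 | 60/49 |

**Rotated blocks.** For $0\le j<n$, let
$$\ell_j(y)=y_1\cos(\pi j/n)+y_2\sin(\pi j/n),\qquad \ell=(\ell_0,\dots,\ell_{n-1}).$$
The group $S$ and the quarter turns generate the rotation group $\bar S$ of order $2n$. Hence the lattices $A^{-1}\mathbb Z^2$, for $A\in S$ or for $A\in\bar S$, are exactly
$$\Lambda_h=\{y:\ell_h(y),\ \ell_{h+n/2}(y)\in\mathbb Z\},\qquad 0\le h<n/2 .$$
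Let $P(z)=z(z-1)\cdots(z-p+1)$. For an *offset* $c\in\ell(x)/\delta+\mathbb Z^n$, put
$$P_j(y)=P(\ell_j(y)+c_j),\qquad B_h=\{y:P_h(y)=P_{h+n/2}(y)=0\}. \tag{1}$$
Then $x+\delta B_h$ is a block of $\delta\Lambda_h$, and every choice of one block per lattice arises in this way. Blocks within $K\delta$ of $x$ have $\|c\|_\infty\le K$. The nearest blocks have $c\in[p/2-1,p/2]^n$.

### 3.2 Lower Bounds for the Equivariance Error

**Theorem 1.** *Fix $p,t,s,K$ and $\varepsilon>0$. There is $C_0>0$ such that, for all sufficiently small $\delta$, every $p$-local network with constant $K$ satisfies*
$$\mathcal E(x)\ge C_0\,\delta^{\omega_+}$$
*for all $x$ in the unit disc outside a set of area at most $\varepsilon$.*

Theorem 1 shows that neither capacity nor position encoding can raise the order beyond $\omega_+$. For $p=1$ we get $\omega_+=1$. Thus the first-order bound of [1, Theorem 2], which concerns decoders that read one feature pixel, cannot be improved.

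Weight sharing imposes a lower ceiling.

**Proposition 1.** *Suppose a $p$-local network commutes with translations by $w\delta\mathbb Z^2$, for a fixed integer $w\ge1$. Then $\sup_{|x|\le1}\mathcal E(x)\ge C_0\delta^p$ for some $C_0>0$ and all sufficiently small $\delta$.*

### 3.3 Networks of Nearly Optimal Order

**A common readout.** Let $\Pi_d$ be the space of polynomials in $y$ of degree at most $d$, with $\Pi_{-1}=0$. For $d\ge p-1$, we seek a linear functional $L$ on $\Pi_d$ such that
$$L(P_j\Pi_{d-p})=0\quad(0\le j<n),\qquad L(g)=g(0)\quad(g\in\Pi_{a-1}). \tag{2}$$
Extend $L$ by zero on monomials of higher degree. Let $\mathcal I_h$ be tensor-product Lagrange interpolation on $B_h$, and set
$$\Psi_h(r)=L\big(\mathcal I_h[r(x+\delta\,\cdot)]\big). \tag{3}$$
The first condition in (2) makes all the $\Psi_h$ agree on polynomials of degree at most $d$.

**Constructing the network.** Choose $c$ and $L$ for each $x\neq0$ in a fundamental sector of $\bar S$. For $A\in\bar S$ with $A^{-1}\mathbb Z^2=\Lambda_h$, define
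$$\Phi(r)(Ax)=\Psi_h(r\circ A), \tag{4}$$
and let $\Phi(r)(0)=r(0)$. The right side of (4) reads one block of $\delta\mathbb Z^2$.

**Theorem 2.** *Let $1\le a\le p$ and $s\ge2p$. Each of the following is achieved by a linear $p$-local network that has bounded weights, is exactly equivariant under quarter turns, and has reconstruction error $O(\delta^a)$ on $\mathcal R_s$.*

*(i) With $K$ depending on $p$ and $t$: $\mathcal E(x)\le C\delta^{\omega_-(a)}$ for all $x$.*

*(ii) With nearest blocks, for any prescribed $\varepsilon>0$ and all sufficiently small $\delta$: $\mathcal E(x)\le C_\varepsilon\delta^{\omega_-(a)}$ on the unit disc outside a set of area at most $\varepsilon$.*

*(iii) With nearest blocks and $a=p$: $\mathcal E(x)\le C\delta^{\,p+\lfloor p/(n-1)\rfloor}$ for all $x$.*

Outside Table 1, parts (i) and (ii) with $a=1$ are within one order of Theorem 1. Larger $a$ gives up some equivariance order in exchange for reconstruction accuracy.

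For arbitrary angles the answer is exact.

**Corollary 1.** *If $S$ is replaced by all rotations and $s\ge p$, the optimal order of a $p$-local network is $p$.*

Indeed, $\omega_+=p$ for large $t$, and Lagrange interpolation has error $O(\delta^p)$ at every angle.

### 3.4 Nagata's Inequality for Rotated Grids

Call a complex Laurent polynomial $f(u)$ *admissible* if every exponent $m$ occurring in it satisfies $\gcd(2m-1,n)=1$. Put
$$\Gamma_f=\{(\xi:1:f(\xi)):\xi^n=1\}\subset\mathbb P^2(\mathbb C).$$
These points lie on $n$ fixed lines through $O=(0:0:1)$. Admissibility expresses the integer relations among the offsets.

**Theorem 3.** *Let $n\ge4$ be even, and let $d,\mu$ be positive integers with $d<\alpha\mu$. For some admissible $f$, no nonzero form of degree $d$ has multiplicity at least $\mu$ at every point of $\Gamma_f$.*

Thus, outside Table 1, these special configurations satisfy the same non-strict inequality as very general ones. The six exceptional $n$ are the even $n>4$ for which no integer in $(1,\sqrt n\,]$ is coprime to $n$.

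## 4 Typical Examples

**A $33\times33$ receptive field.** Shift-equivariant networks have order at most $33$. Table 2 gives the orders without that restriction.

*Table 2. Equivariance orders for $p=33$.*

| $t$ | 8 | 16 | 20 | 32 | 64 |
|---|---|---|---|---|---|
| Attained in Theorem 2(i), (ii) | 64 | 49 | 46 | 42 | 38 |
| Cannot be exceeded | 65 | 50 | 47 | 43 | 39 |

**Fourth order from nine pixels.** Let $t=8$ and $p=3$. Let $\sum g_{kl}y_1^ky_2^l$ be the biquadratic interpolant of $r(x+\delta y)$ on the nearest block. Let $b_j$ be $\ell_j(x)/\delta$ minus its nearest integer, with ties rounded toward zero, and put $\tau_j=b_j^3-b_j$. For $d=a=3$, condition (2) gives $L(\ell_j^3)=-\tau_j$. The network of Theorem 2(iii) is therefore
$$\Phi(r)(x)=g_{00}+\frac{\tau_2-\sqrt2(\tau_1+\tau_3)}3\,g_{21}+\frac{\tau_0-\sqrt2(\tau_1-\tau_3)}3\,g_{12}.$$
Its equivariance error is $O(\delta^4)$ everywhere, which no shift-equivariant $3$-local network achieves.

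## 5 Conclusion

For all but twelve groups with $t\notin\{1,2,4\}$, we have determined the optimal equivariance order of $p$-local networks on smooth images up to one. Two questions remain. The first is the exact slope in Table 1; for the group $t=16$ used in [1], it lies between $1.545$ and $1.549$. The second is whether nearest blocks can attain order $\omega_-(1)$ at every query point. Our results are asymptotic in $\delta$ for fixed $p$. We have not estimated the constants or tested the construction on natural images.

## Appendix A: Proof of Theorem 3

We use the following limit principle twice. Suppose that a list of Laurent polynomials with uniformly bounded exponents converges to a linearly independent list. If each list in the sequence has a nontrivial combination with multiplicity at least $\mu$ at given points, then so does the limit. This holds because the maximal minors of the matrix of conditions vanish along the sequence.

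Throughout, $\xi$ runs over the $n$-th roots of unity.

**Lemma 1.** *Let $Q$ be a convex polygon in the closed upper half-plane. Suppose that its vertical slices have the same lengths as those of*
$$T=\operatorname{conv}\{(X_0,0),(X_0+e,0),(X_1,1/e)\},\qquad X_0\le X_1\le X_0+e .$$
*Let $q$ be an integer with $\rho:=X_1-X_0+q/e\ge e$. Suppose that for every $\lambda\ne0$, some nonzero Laurent polynomial in $(u,z)$ with exponents in $dQ$ has multiplicity at least $\mu$ at all points $(\xi,1+\lambda\xi^q)$. Then $d\ge\mu\min(\rho,n/\rho)$.*

*Proof.* The monomials in the column of $dQ$ at $X$ are $u^Xz^{Y_0+Y}$ for $0\le Y\le k$, where $k$ is at most the length of that slice. After substituting $z\mapsto1+\lambda z$, their span has the basis $u^X(1+\lambda z)^{Y_0}z^Y$. As $\lambda\to0$, this basis tends to the monomials $u^Xz^Y$, whose exponents lie in $dT$. By the limit principle, some nonzero Laurent polynomial with exponents in $dT$ has multiplicity at least $\mu$ at all $(\xi,\xi^q)$.

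Substitute $z\mapsto u^qz$. We obtain a nonzero $\sum_Xu^Xg_X(z)$ with multiplicity at least $\mu$ at all $(\xi,1)$ and with exponents in
$$d\operatorname{conv}\{(X_0,0),(X_0+e,0),(X_0+\rho,1/e)\}.$$
This triangle has width $d\rho$, and its longest vertical slice has length $d/\rho$. For $0\le b\le d/\rho$, the slices of length at least $b$ therefore lie over an interval of length $d\rho-b\rho^2$.

Let $b$ be the least order of vanishing at $z=1$ among the nonzero $g_X$. A polynomial $g_X$ of order $b$ needs a slice of length at least $b$. Hence $b\le d/\rho$, and the coefficient of $(z-1)^b$ is a nonzero Laurent polynomial in $u$ with at most $d\rho-b\rho^2$ zeros in $\mathbb C^*$. It vanishes to order at least $\mu-b$ at every $\xi$. Therefore
$$n\mu\le d\rho+b(n-\rho^2)\le d\max(\rho,n/\rho).\qquad\blacksquare$$

The next lemma supplies a continuous family of polygons.

**Lemma 2.** *Let $e=2\sigma+1\ge3$ be an odd integer, let $\eta\in(0,\sigma^2/e]$ be irrational, and put $\theta=e\sigma^2/\eta-e\sigma>0$. For a nonzero form $F(u,v,w)$ of degree $d$, put*
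$$\tilde F(u,z)=F(u^{\sigma+1},u^\sigma,1+u^e+z).$$
*If $u^Xz^Y$ is the monomial of $\tilde F$ of least weight $X+\theta Y$, then $(X-e\sigma Y,Y)\in dQ$, where*
$$Q=\operatorname{conv}\{(0,0),(e-\eta,0),(0,1/e),(-\eta,\eta/\sigma^2)\}.$$

*Proof.* Least-weight exponents add under multiplication. The form $D=w(uv)^\sigma-u^e-v^e$ has degree $e$, and $\tilde D=u^{e\sigma}z$. It gives the point $(0,1)\in eQ$. By convexity we may assume that $D\nmid F$.

Put $\nu=X+\theta Y$ and $\gamma=\sigma(\sigma+1)$. Let $k$ be the minimum of $(\sigma+1)i+\sigma j$ over the monomials $u^iv^jw^{d-i-j}$ of $F$. The minimizing pairs differ by multiples of $(-\sigma,\sigma+1)$ and have $0\le j\le k/\sigma$. Their sums $i+j$ are thus distinct and lie in an interval of length $k/\gamma$.

It follows that the coefficient of $u^k$ in $\tilde F$ is a power of $1+z$ times a nonzero polynomial of degree at most $k/\gamma$. So $\tilde F$ contains a monomial $u^kz^{Y_0}$ with $Y_0\le k/\gamma$. Since $X\ge k$, minimality of the weight gives $Y\le Y_0$. Hence
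$$X\ge\gamma Y,\qquad \nu\le(\gamma+\theta)k/\gamma . \tag{5}$$

The form $D$ is irreducible, being linear in $w$ with coprime coefficients, and setting $z=0$ parametrizes its curve. Thus $\tilde F(u,0)\neq0$, and
$$\nu\le\deg\tilde F(u,0)\le ed-\min\big(\sigma i+(\sigma+1)j\big)\le ed-\sigma^2k/\gamma .$$
By (5), $\nu\le ed-\sigma^2\nu/(\gamma+\theta)$. Since $\gamma+\theta=\sigma^2(e-\eta)/\eta$, this says that $\nu\le(e-\eta)d$.

Together with $X\ge\gamma Y\ge0$, this places $(X,Y)$ in $d$ times the triangle with vertices $(0,0)$, $(e-\eta,0)$ and $(\gamma,1)\eta/\sigma^2$. As $\gamma-e\sigma=-\sigma^2$, the shear sends these to three vertices of $Q$. $\blacksquare$

**Lemma 3.** *Let $n$ be even and not in $\{2,4,6,8,12,18,24,30\}$. There are integers $e=2\sigma+1$ and $q$ such that*
$$3\le e<\sqrt n,\qquad e\sqrt n-\sigma^2\le q<e\sqrt n,\qquad \gcd(e,n)=\gcd(2q-e^2,n)=1 .$$

*Proof.* Let $e$ be the largest integer at most $\sqrt n$ that is coprime to $n$. If $e>1$, coprimality gives $e\ne\sqrt n$.

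Let $k$ be the number of distinct odd primes dividing $n$. Kanold [17] proved that any $2^k$ consecutive integers include one coprime to a given integer with $k$ distinct prime factors. Now $2q-e^2$ is odd, and modulo the odd part of $n$ it equals $2(q-q_0)$ for a fixed $q_0$. The allowed range contains $\sigma^2$ integers $q$. It therefore suffices to show that $\sigma^2\ge2^k$, which is immediate if $e\ge5$ and $k\le2$.

Suppose $n\ge289$. For $z\ge17$, the interval $(z/2,z]$ contains at least three primes [18]. With $z=\sqrt n$ their product exceeds $n$, so $e>\sqrt n/2$. Then $e\ge9$ and $\sigma^2\ge(4e/9)^2>n/21$. If $k\ge3$, we have $n\ge210\cdot2^{k-3}$, and so $\sigma^2>2^k$.

Suppose $n<289$. If $k\ge3$, then $n=210$ and $e=13$, which suffices. If $e\le3$, every prime in $[5,\sqrt n\,]$ divides $n$. This leaves
$$n=10,\ 14,\ 16,\ 20,\ 22,\ 40,\ 70,$$
for which we take $e=3$ and $q=9,11,11,13,14,18,25$, respectively. $\blacksquare$

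**Proof of Theorem 3.** Assume that for every admissible $f$, some nonzero form of degree $d$ has multiplicity at least $\mu$ on $\Gamma_f$. We show that $d\ge\alpha\mu$.

*The general case.* Take $e,q$ from Lemma 3, so that $0<\sqrt n-q/e\le\sigma^2/e$. Choose an irrational $\eta$ slightly below $\sqrt n-q/e$. Then $\rho=\eta+q/e$ lies in $[e,\sqrt n\,]$. Let $\theta$ and $Q$ be as in Lemma 2. For $\lambda\neq0$ and $\epsilon>0$, put
$$g(u)=u^{-e\sigma}(1+\lambda u^q),\qquad f(u)=(\epsilon u)^{-\sigma}\big(1+(\epsilon u)^e+\epsilon^\theta g(u)\big).$$
As $m$ runs over the exponents of $f$, the numbers $2m-1$ are among
$$-e,\qquad e,\qquad -e^2,\qquad 2q-e^2 .$$
Thus $f$ is admissible. After scaling the first coordinate, our assumption gives a form $F$ with multiplicity at least $\mu$ at all $(\epsilon\xi:1:f(\xi))$. Since
$$\tilde F(u,z)=u^{\sigma d}F\big(u,1,u^{-\sigma}(1+u^e+z)\big),$$
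the polynomial $\tilde F(\epsilon u,\epsilon^\theta z)$ is nonzero and has multiplicity at least $\mu$ at all $(\xi,g(\xi))$.

By Gaussian elimination, the space of all $\tilde F$ has a basis with distinct least-weight monomials. After substituting $(\epsilon u,\epsilon^\theta z)$ and normalizing, this basis tends to those monomials as $\epsilon\to0$. Apply the limit principle, and then substitute $z\mapsto u^{-e\sigma}z$. By Lemma 2, we obtain a nonzero Laurent polynomial with exponents in $dQ$ and multiplicity at least $\mu$ at all $(\xi,1+\lambda\xi^q)$.

The vertices of $Q$ lie over $-\eta$, $0$ and $e-\eta$. Its slice over $0$ is $[0,1/e]$, because $\eta/\sigma^2\le1/e$. Lemma 1 therefore applies with $X_0=-\eta$ and $X_1=0$, and gives $d\ge\rho\mu$. Now let $\rho\to\sqrt n$.

*The cases $n=4,6,12,18,24,30$.* Take $f=u^m+\lambda u^{m'}$, where respectively
$$(m,m')=(1,2),\ (1,3),\ (3,10),\ (3,13),\ (3,15),\ (4,22).$$
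These $f$ are admissible. The polynomial $F(u,1,u^mz)$ has exponents in $d\operatorname{conv}\{(0,0),(1,0),(m,1)\}$. Apply Lemma 1 with $e=m$, $X_0=0$, $X_1=1$ and $q=m'-m$. Then $\rho=m'/m\ge m$, and $\min(\rho,n/\rho)=\alpha$ in each case.

*The case $n=8$.* Every $f$ is admissible, so the eight points move independently on their lines through $O$. Generically, no three are collinear and no six lie on a conic, since the last point can be moved off the line or smooth conic through the others.

A cubic through seven of the points that is singular at one of them is then irreducible, since a reducible cubic has total multiplicity at most $7$ at the points. It is unique by Bézout's theorem, so generically it misses the eighth point.

The blow-up of the eight points is therefore a del Pezzo surface of degree one. Its cone of curves is generated by $(-1)$-curves, which have degree $k\le6$ and total multiplicity $3k-1$ [19, Ch. 8]. Write $H$ for the class of a line and $E$ for the sum of the exceptional curves. Since $17k-6(3k-1)\ge0$, the class $17H-6E$ is nef. This gives $17d\ge48\mu$. $\blacksquare$

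## Appendix B: From Plane Curves to Pixel Blocks

For $d\ge p$ and $0\le a\le p$, define
$$M_{d,a}(c):\Pi_{d-p}^{\,n}\oplus\Pi_{a-1}\to\Pi_d,\qquad (g_0,\dots,g_{n-1},g)\mapsto g+\sum_jg_jP_j .$$
In monomial bases, its entries are real polynomials in $c$. Let $W\subset\mathbb R^n$ be the orthogonal complement of $\{k\in\mathbb Z^n:\sum k_j\ell_j=0\}$.

**Lemma 4.** *In each case below, $M_{d,a}$ has a minor $\Delta$ that does not vanish identically on any translate of $W$.*

*(a) $d=\omega_+$ and $a=0$, with $\Delta$ using all rows.*

*(b) $a\ge1$ and $d=\omega_-(a)-1\ge p$, with $\Delta$ using all columns.*

*Proof.* **Large offsets.** Define $M^\infty$ like $M$, with $z^p$ in place of $P(z)$. For $k\in\mathbb R^n$ and $c^*\in W\otimes\mathbb C$,
$$R^{-p}P\big(\ell_j(Ry)+k_j+Rc_j^*\big)\to(\ell_j(y)+c_j^*)^p\qquad(R\to\infty).$$
So $M(k+Rc^*)$ tends to $M^\infty(c^*)$ after rows and columns are rescaled. A nonzero minor of $M^\infty(c^*)$ thus gives a minor of $M$ that is not identically zero on $k+W\otimes\mathbb C$, and hence not on $k+W$. It suffices to find $c^*$ with $M^\infty(c^*)$ surjective in case (a), and injective in case (b).

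**Duality [10].** A functional $L$ on the complexification of $\Pi_d$ corresponds bijectively to the form $F(\lambda)=L(\lambda^d)$ on complex affine functions $\lambda$. Differentiating $k$ times shows that $L$ annihilates $\lambda^{d-k}\Pi_k$ exactly when $F$ has multiplicity at least $k+1$ at $\lambda$. Use the coordinates
$$\lambda=\tfrac12u(y_1-\mathrm iy_2)+\tfrac12v(y_1+\mathrm iy_2)+w .$$

Let $\zeta=\exp(\pi\mathrm i/n)$, let $f$ be admissible, and put $c_j^*=\zeta^{-j}f(\zeta^{2j})$. An integer relation $\sum k_j\ell_j=0$ gives $\sum k_j\zeta^j=0$. Galois conjugation then gives $\sum k_j\zeta^{(2m-1)j}=0$ for every exponent $m$ of $f$. Hence $c^*\in W\otimes\mathbb C$.

The functions $\ell_j+c_j^*$ represent the points of $\Gamma_f$, and the constant $1$ represents $O$. With $\mu=d-p+1$, we conclude:

- $M^\infty_{d,0}(c^*)$ is surjective exactly when no nonzero form of degree $d$ has multiplicity at least $\mu$ on $\Gamma_f$;
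- $M^\infty_{d,a}(c^*)$ is injective exactly when multiplicity $\mu$ on $\Gamma_f$ and multiplicity $a$ at $O$ impose independent conditions in degree $d$.

**Case (a).** Here $\mu>(p-1)/(\alpha-1)$, so $d<\alpha\mu$ and Theorem 3 applies.

**Case (b).** We first use Nagata's symmetrization argument. The value vectors $(f(\xi))_\xi$ of admissible $f$ form a complex vector space. For each degree and list of multiplicities, the vectors for which such a curve exists form a Zariski closed subset. Choose $f$ outside all of these countably many subsets that are proper.

If a curve of degree $d'$ has multiplicities $\mu_j$ on this $\Gamma_f$, then a curve with at least these multiplicities exists for every admissible polynomial. Admissibility is preserved by $u\mapsto\zeta^2u$, so the same holds for every cyclic shift of $(\mu_j)$. The product of the $n$ resulting forms has degree $nd'$ and multiplicity at least $\sum\mu_j$ at each point. Theorem 3 gives $\beta d'\ge\sum\mu_j$.

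Blow up $\Gamma_f$ and $O$, with exceptional divisors $E$ (summed over $\Gamma_f$) and $E_O$. We have shown that $\beta H-E$ is nef. Let $N=dH-\mu E-aE_O$, and let $\mathcal K=-3H+E+E_O$ be the canonical class. Then
$$N-\mathcal K=(\mu+1)(\beta H-E)+(a+1)(H-E_O)+\big(d+2-a-\beta(\mu+1)\big)H .$$
The last coefficient equals $p-a-(\beta-1)(\mu+1)$. It is nonnegative because $\mu+1=\lfloor(p-a)/(\beta-1)\rfloor$. So $N-\mathcal K$ is nef. It is also big, since $(\beta H-E)\cdot(H-E_O)=\beta>0$.

The Kawamata–Viehweg theorem states that $H^1(N)=0$ on a smooth complex projective surface whenever $N-\mathcal K$ is nef and big [20, Thm. 4.3.1]. This vanishing is the required independence. $\blacksquare$

**Lemma 5.** *Fix $\Delta$ from Lemma 4, and fix $K,\varepsilon>0$. There is $\kappa>0$ with the following property for all sufficiently small $\delta$. For all $x$ in the unit disc outside a set of area at most $\varepsilon$, every offset $c\in\ell(x)/\delta+\mathbb Z^n$ with $\|c\|_\infty\le K$ satisfies $|\Delta(c)|>\kappa$.*

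*Proof.* Since $W$ is rational, its image $\mathbb T$ in $\mathbb R^n/\mathbb Z^n$ is a closed torus, which contains $\ell(x)/\delta$. A nontrivial character of $\mathbb T$ is given by some $k\in\mathbb Z^n$ with $\sum k_j\ell_j\ne0$. By the Riemann–Lebesgue lemma, the distribution of $\ell(x)/\delta$, for $x$ uniform in the disc, tends to Haar measure on $\mathbb T$.

Let $Z_\kappa\subset\mathbb T$ be the image of the compact set
$$\{c\in W+\mathbb Z^n:\|c\|_\infty\le K,\ |\Delta(c)|\le\kappa\}.$$
As $\kappa\to0$, these closed sets decrease to $Z_0$, which has measure zero by Lemma 4. Choose $\kappa$ so that $Z_\kappa$ has measure below $\varepsilon/\pi$. Weak convergence, applied to this closed set, proves the claim. $\blacksquare$

## Appendix C: Proofs of the Error Bounds

The next lemma handles arbitrary nonlinear networks.

**Lemma 6.** *Let $\Psi_0,\dots,\Psi_{m-1}$ be real functions on $\mathcal R_s$, where $\Psi_h(r)$ depends only on the values of $r$ on $x+\delta B_h$. Assume that the sets $B_h$ lie in the disc of radius $K$ and that $\delta\le\min(1,1/K)$. Suppose that*

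- *$|\Psi_h-\Psi_0|\le\mathcal E$ on $\mathcal R_s$, and $|\Psi_0(1)-\Psi_0(0)|\ge1/2$;*
- *$1=\sum_hq_h$, where $q_h\in\Pi_d$ vanishes on $B_h$ and has coefficients bounded by $C$.*

*Then $\mathcal E\ge C_0\delta^d$, where $C_0>0$ depends only on $m,d,s,C$.*

*Proof.* Fix a smooth compactly supported $\chi$ equal to $1$ on the unit disc, and put
$$b_h(y)=N^{-1}\chi(y-x)\,q_h\big((y-x)/\delta\big).$$
Every derivative of $Nb_h$ is $O(\delta^{-d})$. So there is an integer $N=O(\delta^{-d})$ such that $\sum_h\|\nabla^kb_h\|\le1$ for all $k\le s$.

For a constant $v\in[0,1-1/N]$, the images $r_h=v+b_0+\dots+b_{h-1}$ lie in $\mathcal R_s$. Since $b_h$ vanishes on $x+\delta B_h$, we have $\Psi_h(r_{h+1})=\Psi_h(r_h)$. Hence $|\Psi_0(r_{h+1})-\Psi_0(r_h)|\le2\mathcal E$.

The image $r_m$ equals $v+1/N$ on $x+\delta B_0$, so $|\Psi_0(v+1/N)-\Psi_0(v)|\le2m\mathcal E$. Summing over $v=0,1/N,\dots,1-1/N$ gives $1/2\le2mN\mathcal E$. $\blacksquare$

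**Proof of Theorem 1.** Let $d=\omega_+$. Take $\Delta$ from Lemma 4(a), and take $x$ outside the exceptional set of Lemma 5. Choose $A_h\in S$ with $A_h^{-1}\mathbb Z^2=\Lambda_h$ and $A_0=\mathrm{Id}$. Put
$$\Psi_h(r)=\Phi(\pi_{A_h}r)(A_hx).$$
These functions differ from $\Psi_0$ by at most $\mathcal E(x)$. They read blocks of the form (1) with $\|c\|_\infty\le K$.

Since $|\Delta(c)|>\kappa$, Cramer's rule gives $1=\sum_jg_jP_j$, where the $g_j\in\Pi_{d-p}$ have uniformly bounded coefficients. Apply Lemma 6 with $q_h=g_hP_h+g_{h+n/2}P_{h+n/2}$. $\blacksquare$

**Proof of Proposition 1.** Let $A$ generate $S$. The only roots of unity in $\mathbb Q(\mathrm i)$ are the fourth roots, so some coordinate $v_i$ of $v=A^{-1}(w,0)^T$ is irrational. For $0\le k\le p$, put $z_k=k\delta v$ and
$$\Psi_k(r)=\Phi\big(r(\cdot-z_k)\big)(z_k).$$
Rotating by $A$ and then translating by $-Az_k\in w\delta\mathbb Z^2$ shows that $\Psi_k(r)$ is within $\mathcal E(z_k)$ of $\Phi(\pi_Ar)(0)$. Hence $|\Psi_k-\Psi_0|\le\mathcal E(z_k)+\mathcal E(0)$.

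The function $\Psi_k$ reads $r$ only at points $\delta y$ with $|y|\le K$ and $P(y_i+c_k)=0$, for some $c_k\in kv_i+\mathbb Z$ with $|c_k|\le K$. The $c_k$ are separated from each other, uniformly in $\delta$. Taking the $p$-th divided difference of the monic polynomial $P$ gives
$$1=\sum_{k=0}^p\frac{P(y_i+c_k)}{\prod_{l\ne k}(c_k-c_l)} .$$
Apply Lemma 6 with $d=p$. $\blacksquare$

**Proof of Theorem 2.** Suppose first that $c$ is bounded and that (2) has a bounded solution $L$. Then (3) has bounded weights. For $g\in\Pi_d$, division by $P_h$ and $P_{h+n/2}$ gives
$$g-\mathcal I_hg\in P_h\Pi_{d-p}+P_{h+n/2}\Pi_{d-p}.$$
So $L(\mathcal I_hg)=L(g)$ for every $h$. Taylor's theorem now gives
$$\Psi_h(r)-\Psi_{h'}(r)=O(\delta^{d+1}),\qquad \Psi_h(r)-r(x)=O(\delta^a).$$

By (4), for $A,A'\in\bar S$ we have $\Phi(\pi_{A'}r)(A'Ax)=\Psi_{h'}(r\circ A)$, where $\Lambda_{h'}=(A'A)^{-1}\mathbb Z^2$. Thus $\mathcal E=O(\delta^{d+1})$ on the orbit of $x$. If $A'$ is a quarter turn, then $h'=h$ and the error is zero. Constants are reproduced, so $\Phi$ is $p$-local.

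For $d=p-1$, evaluation at $0$ solves (2). This settles every claimed order that is at most $p$. Otherwise, let $d\ge p$ be the claimed order minus one. By Cramer's rule, a bounded $L$ exists whenever $c$ is bounded and some minor of $M_{d,a}(c)$ using all columns is bounded away from zero.

(i) Take $\Delta$ from Lemma 4(b), and let $J$ be its degree. A nonzero polynomial of degree $J$ cannot vanish on all of $c+\{0,\dots,J\}^n$. The maximum of $|\Delta|$ on this grid is continuous in $c$, so it has a positive lower bound on $[p/2-1,p/2]^n$. Starting from the nearest offset, use a maximizing point of its grid.

(ii) Apply Lemma 5 with $K=p$ and area $\varepsilon/(2n)$, and use the nearest offset. At exceptional points of the sector, use evaluation at $0$ for $L$. Their orbits have area at most $\varepsilon$ in the unit disc.

(iii) We show that $M_{d,p}(c)$ is injective for every $c$. In a nonzero element of the kernel, let $k\le d-p$ be the largest degree of the $g_j$. Their homogeneous parts of degree $k$ give a nontrivial relation $\sum_jg_j^{(k)}\ell_j^p=0$.

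By the two-variable form of the duality in Lemma 4, vanishing to order $k+1$ at $n$ distinct points of $\mathbb P^1$ would then impose dependent conditions in degree $p+k$. But $k+1\le p/(n-1)$ gives $n(k+1)\le p+k+1$, so this contradicts Hermite interpolation. Compactness of $[p/2-1,p/2]^n$ now gives a uniform lower bound for the largest maximal minor. $\blacksquare$
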